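# Erasure Source-Broadcast with Feedback: An Exact Condition for Three Users to Be Point-to-point Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equiprobable binary source is sent over a memoryless erasure broadcast channel with universal feedback, and each user must recover a prescribed fraction of it. Two users can always both finish at their point-to-point optimal latencies. We show that three users can do so if and only if one explicit inequality holds. The erasures may be arbitrarily correlated across users, and the converse covers nonlinear codes. The inequality can fail for independent erasures, and we give an example in which even the minmax latency exceeds the Shannon bound.

The converse follows from an outer bound for any number of users. If one user is point-to-point optimal, then no group containing that user learns more, asymptotically, than it would from a repetition scheme of the same latency. This bound also determines when the minmax latency meets the Shannon bound for any number of users, provided that all users other than the bottleneck are lossless.

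## I. Introduction

Feedback enlarges the capacity region of the erasure broadcast channel, because symbols overheard by the wrong user can serve later as side information [3], [4]. In the erasure source-broadcast problem there are no fixed messages. User $i$ has erasure rate $\epsilon_i$ and accepts any fraction $1-d_i$ of a common source. Alone in the network, it would need

$$w_i=\frac{1-d_i}{1-\epsilon_i} \tag{1}$$

channel uses per source symbol. We ask when a single broadcast can give every user this latency.

Tan, Mahdaviani and Khisti [1] showed that with feedback this is always possible for two users. For three users they gave sufficient conditions, using instantly decodable transmissions and a chaining algorithm [2]. Sufficient conditions without feedback appear in [5]. Instant decodability and full throughput cannot always be combined for three receivers (see the discussion in [6]), but this does not rule out long codes that decode late and waste a vanishing fraction of the slots. We know of no earlier converse showing that (1) can be out of reach when all users have feedback.

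In this work we settle the three-user question. Let $p_T$ be the probability that a transmission reaches at least one user in the set $T$, and let user 3 be the weakest. Theorem 3 states that the three latencies (1) are simultaneously achievable if and only if

$$\frac{p_1}{p_{13}}\min(w_1,w_3)+\frac{p_2}{p_{23}}\min(w_2,w_3)\;\le\; w_3+\frac1{p_{123}}. \tag{2}$$

Both directions rest on repetition coding. Our inner bound extends the device in [1, Sec. IV] of adding a random linear combination to a repeated symbol. Our outer bound, Theorem 1, shows that repetition also limits every code in which some user is point-to-point optimal. The two bounds also meet for certain networks of arbitrary size (Theorem 2).

The converse borrows two familiar ideas. One is to give one user's output to the others [3], [4], [7]. The other is to condition on a degraded copy of the source [8], [9]. The new step is to compare many degrees of degradation at once, which lets us extract a stopping time from a nonlinear code.

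## II. System Model

We use the model of [1], [2] with $K\ge2$ users. Write $[K]=\{1,\dots,K\}$ and $a\wedge b=\min(a,b)$. Information is measured in bits, and $h$ is the binary entropy function.

The source $S=(S_1,\dots,S_N)$ is uniform on $\{0,1\}^N$. In slot $t$ the transmitter sends a bit $X_t$, which is received by the users in a random set $R_t\subseteq[K]$ and erased at the others. The sets $R_t$ are i.i.d. copies of a set $R$ with arbitrary distribution, and they are independent of $S$. We put

$$p_T=\Pr(R\cap T\neq\emptyset),$$

drop braces in subscripts, and assume $p_i=1-\epsilon_i>0$.

Feedback is universal, so every terminal learns $R_t$ after slot $t$. We let $Y_T^t$ consist of $R_1,\dots,R_t$ together with all bits received by users in $T$ up to slot $t$.

**Definition 1.** A code with deadlines $W_1,\dots,W_K$ consists of

1. encoding functions $X_t=f_t(S,R_1,\dots,R_{t-1})$, and
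2. for each user $i$, a decoder mapping $Y_i^{W_i}$ to a word in $\{0,1,\star\}^N$ whose $j$th entry is always $S_j$ or $\star$.

The distortion of user $i$ is the expected fraction of entries equal to $\star$.

**Definition 2.** Fix $d_1,\dots,d_K\in[0,1)$. Latencies $(v_1,\dots,v_K)$ are *achievable* if there are codes with $W_i=\lfloor v_iN\rfloor$ and distortions at most $d_i+o(1)$ as $N\to\infty$. A single latency $w$ is achievable if $(w,\dots,w)$ is. The least such $w$ is the *minmax latency*.

The expected number of symbols that user $i$ recovers is at most $I(S;Y_i^{W_i})$, and each slot adds at most $p_i$ to this information. Hence $v_i\ge w_i$, and the minmax latency is at least the Shannon bound $w^+=\max_i w_i$.

**Remark 1.** To prove achievability, it suffices to give for every $\zeta>0$ a scheme with shared randomness in which, with probability tending to one, each user $i$ recovers $(1-d_i-\zeta)N$ symbols within $(v_i+\zeta)N$ slots. Indeed, we may fix a good value of the randomness, let each decoder output the symbols that its observations determine, and discard a small fraction of the source to meet the deadlines. The same scaling shows that the set of achievable latencies is closed.

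## III. Source-broadcast with One Point-to-point Optimal User

In this section $K$ is arbitrary. We first describe repetition schemes, and then derive an inner and an outer bound from them.

### A. Repetition Coding

Suppose one symbol is sent repeatedly, and let $\Gamma_1,\Gamma_2,\dots$ be the i.i.d. sets of users that receive the successive copies. Let $G_T$ be the first $k$ with $\Gamma_k\cap T\ne\emptyset$. A *rule* is a stopping time $\tau\ge0$ for this sequence, possibly using independent randomness. It gives the number of copies sent.

The event $\{\tau\wedge G_T\ge k\}$ is independent of $\Gamma_k$, so

$$\Pr(G_T\le\tau)=\sum_{k\ge1}\Pr(\tau\wedge G_T\ge k)\,p_T=p_T\,\mathbb E[\tau\wedge G_T]. \tag{3}$$

The case $\tau=G_1$, $T=\{2\}$ is Lemma 1 of [1].

Now let $\tau\le G_K$. For $U\subseteq[K-1]$, let $x_U$ be the expected number of copies sent while the set of users reached so far is $U$. Then

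$$\mathbb E\tau=\sum_Ux_U,\qquad \mathbb E[\tau\wedge G_T]=\sum_{U\cap T=\emptyset}x_U .$$

The probability of stopping at $U$ is the probability of entering $U$ less that of leaving it:

$$y_U=\mathbf 1\{U=\emptyset\}+\sum_{U'\subsetneq U}x_{U'}\Pr(U'\cup R=U)-x_U\Pr(R\not\subseteq U). \tag{4}$$

For any vector $x$, summing (4) gives

$$\sum_{U'\subseteq U}y_{U'}=1-p_{[K]\setminus U}\sum_{U'\subseteq U}x_{U'}. \tag{5}$$

Conversely, suppose $x\ge0$ and the numbers (4) are nonnegative. On entering $U$, stop with probability $y_U/(y_U+x_U\Pr(R\not\subseteq U))$, and otherwise repeat until the set grows. Always stop once user $K$ is reached. By induction on $|U|$, the denominator is the probability of entering $U$, and the rule realizes $x$. Since $x_U\le1/p_K$, we have the following.

**Lemma 1.** The vectors $x$ of rules $\tau\le G_K$ form the compact polytope $\{x\ge0,\ y\ge0\}$.

### B. Inner Bound

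Plain repetition wastes every duplicate that a user receives. As in [1], we fill the duplicates with random linear equations.

**Lemma 2.** Let $\tau$ be a rule with $\mathbb E\tau=w<\infty$, and let $\Phi$ be an event determined by $\Gamma_1,\dots,\Gamma_\tau$ and the rule's randomness. Put $D=[K]$ on $\Phi$, and $D=\Gamma_1\cup\dots\cup\Gamma_\tau$ otherwise. Suppose that

$$\Pr(i\in D)\le wp_i\qquad\text{for all }i. \tag{6}$$

Then there is a scheme that, with probability tending to one, uses $wN+o(N)$ slots and delivers each $S_j$ to a set of users $D_j$ known to all terminals. For each $U$, the number of $j$ with $D_j=U$ is $N\Pr(D=U)+o(N)$.

*Proof.* Split the source into $L$ blocks of $n=N/L$ symbols, and repeat the symbols one after another using independent copies of the rule. Each symbol for which $\Phi$ occurs joins the *pool* of its block with probability $1-1/L$. To every transmission after the first block, add a fresh uniformly random binary linear combination of the previous block's pool.

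Suppose user $i$ knows the symbols of the previous block whose transmissions reached it. This is true when that block is the first. The number of pool symbols that it lacks is then

$$(1-1/L)\,n\Pr(\Phi,\,G_i>\tau)+o(n),$$

and it is exactly zero if this probability is zero. In the current block the user has $nwp_i+o(n)$ receptions, of which $n\Pr(G_i\le\tau)+o(n)$ are first copies. By (6), at least $n\Pr(\Phi,\,G_i>\tau)-o(n)$ are duplicates.

Subtracting the first copy from each duplicate gives independent, uniformly random equations in the pool. A uniform binary matrix with $r$ rows and $k$ columns has rank below $k$ with probability at most $2^{k-r}$. Thus the user decodes the pool with probability tending to one. It then removes the combinations and learns the symbols of the current block that reached it, which completes the induction.

Thinning the pools and leaving the last one undelivered affects $O(N/L)$ symbols. We let $L\to\infty$ slowly with $N$. ∎

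### C. Outer Bound

**Theorem 1.** Fix the channel and $w,\zeta>0$. There is an $\eta>0$ with the following property. Suppose an encoder runs for $W\le wN$ slots, and user $K$ recovers on average at least $p_KW-\eta N$ symbols from $Y_K^W$. Then some rule $\tau\le G_K$ satisfies $\mathbb E\tau\le W/N+\zeta$ and

$$\frac1N I(S;Y_T^W)\le \Pr(G_T\le\tau)+\zeta\qquad\text{for every }T\ni K. \tag{7}$$

The idea is to treat the slots that depend on $S_j$ as repetitions of $S_j$. An optimal user that receives such a slot must eventually decode $S_j$. Literal dependence is the wrong notion, however, since a few parities of the whole source cost nothing and can make every slot depend on every symbol. We therefore measure dependence while a small random part of the source is hidden.

#### 1) Preliminary estimates

Write $p=p_K$ and $Y^t=Y_K^t$, and let $A$ be the set of indices that user $K$ recovers. Give each index $j$ an independent label $\lambda_j$, uniform on $[0,1]$. Let $V_u$ consist of all labels and all symbols $S_k$ with $\lambda_k>u$. Let $V_u^j$ be the same with $\lambda_j$ and $S_j$ left out. Define

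$$
\begin{aligned}
M_t(u)&=\Pr(X_t=1\mid Y^{t-1},V_u),\\
m_t^{j,u}&=\Pr(S_j=1\mid Y^t,V_u^j),\\
q_t^{j,u}(b)&=\Pr(X_t=1\mid Y^{t-1},V_u^j,S_j=b).
\end{aligned}
$$

If the value $b$ has conditional probability zero, set $q(b)=q(1-b)$. On the event $\lambda_j>u$ we have $M_t(u)=q_t^{j,u}(S_j)$.

With the same indices, put

$$\Delta=q(1)-q(0),\qquad \nu=\sum_{b}q(b)(1-q(b)),\qquad \theta=\frac{\Delta^2}{\Delta^2+2\nu},$$

where $0/0=0$. If $\bar q=(q(0)+q(1))/2$, then $\Delta^2+2\nu=4\bar q(1-\bar q)\le1$, so $\Delta^2\le\theta$.

Fix $\gamma\in(0,1/4]$, and call a probability *balanced* if it lies in $[\gamma,1-\gamma]$. The symbols $\overline{\mathbb E}$ and $\overline{\Pr}$ include an average over $j\in[N]$. Finally, let

$$\xi(u,u')=\overline{\mathbb E}\sum_{t=1}^W(\Delta_t^{j,u})^2\,\nu_t^{j,u'}\,\mathbf 1\{m_{t-1}^{j,u}\text{ and }m_{t-1}^{j,u'}\text{ are balanced}\}.$$

**Lemma 3.** Under the hypotheses of Theorem 1, for $0<u<1$, every $j$, and $0<u'<a\le1/4$,

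$$\sum_t\mathbb E\big[M_t(u)(1-M_t(u))\big]\le \frac{uN}{4p}, \tag{8}$$

$$\overline{\mathbb E}\big[\mathbf 1\{j\notin A\}\,(1-h(m_W^{j,u}))\big]\le\frac\eta u, \tag{9}$$

$$\sum_t\mathbb E\big[m_{t-1}^{j,u}(1-m_{t-1}^{j,u})\,\theta_t^{j,u}\big]\le\frac1p, \tag{10}$$

$$\int_a^{2a}\xi(u,u')\,du\le\gamma^{-3}\sqrt{wu'/p}. \tag{11}$$

*Proof.* The set $R_t$ is independent of the source, the labels and the past. Hence, for any functions $\Xi,V$ of the source and labels,

$$I(\Xi;Y^W\mid V)=p\sum_tI(\Xi;X_t\mid Y^{t-1},V). \tag{12}$$

*Proof of (8).* Take $\Xi=S$ and $V=V_u$. The left side of (12) is at most $uN$, and the $t$th term of the sum is $\mathbb E\,h(M_t(u))$. Now use $h(x)\ge4x(1-x)$.

*Proof of (9).* We have

$$u\sum_j\mathbb E\,h(m_W^{j,u})\overset{(a)}{\ge}H(S\mid Y^W,V_u)\overset{(b)}{\ge}H(S\mid Y^W)-(1-u)\mathbb E|A^c|\overset{(c)}{\ge}u\,\mathbb E|A^c|-\eta N,$$

where

- (a) is subadditivity of entropy,
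- (b) holds because $V_u$ contains on average $(1-u)\mathbb E|A^c|$ symbols outside $A$,
- (c) uses $H(S\mid Y^W)\ge N-pW\ge\mathbb E|A^c|-\eta N$.

Since $h(m_W^{j,u})=0$ when $j\in A$, this is (9).

*Proof of (10).* Consider the binary channel with transition probabilities $q(b)$. Under a uniform input, the posterior $\pi$ satisfies $\mathbb E(\pi-\frac12)^2=\theta/4$. By Pinsker's inequality the mutual information is at least $\theta/2$. By concavity in the input distribution, the information under a prior $m$ is at least $\min(m,1-m)\,\theta\ge m(1-m)\theta$. Apply (12) with $\Xi=S_j$ and $V=V_u^j$; its left side is at most one.

*Proof of (11).* Fix $t$. Given the labels and $Y^{t-1}$, reveal the symbols in decreasing order of label. The conditional probability of $X_t=1$ is then a $[0,1]$-valued martingale. Its increment when $S_j$ is revealed is

$$J_j=(S_j-m_{t-1}^{j,\lambda_j})\,\Delta_t^{j,\lambda_j}.$$

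Let $\Lambda=\sum_jJ_j^2$. Each $J_j^2$ is at most one, and at every stage the remaining squared increments have conditional expected sum at most $1/4$. Expanding the square gives $\mathbb E\Lambda^2\le\frac32\mathbb E\Lambda\le1$.

Put $M'=M_t(u')$, which equals $q_t^{j,u'}(S_j)$ when $\lambda_j\ge a$. Keeping only the increments with $\lambda_j\in[a,2a]$ and integrating over the independent label $\lambda_j$, we get

$$\mathbb E[\Lambda M'(1-M')]\ge\sum_j\int_a^{2a}\mathbb E\Big[(S_j-m_{t-1}^{j,u})^2(\Delta_t^{j,u})^2\,q_t^{j,u'}(S_j)\big(1-q_t^{j,u'}(S_j)\big)\Big]du .$$

Restrict to the event that both posteriors are balanced. There $(S_j-m_{t-1}^{j,u})^2\ge\gamma^2$. The pair $(Y^{t-1},V_{u'}^j)$ determines this event and $\Delta_t^{j,u}$, and given this pair, each value of $S_j$ has probability at least $\gamma$. So the right side, summed over $t$, is at least $\gamma^3N\int_a^{2a}\xi(u,u')\,du$.

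By Cauchy–Schwarz the left side is at most $(\mathbb E[M'(1-M')])^{1/2}$. By (8) and Cauchy–Schwarz again, its sum over $t$ is at most $N\sqrt{wu'/p}$. ∎

#### 2) Proof of Theorem 1

The proof uses parameters $\sigma>0$, $L\in\mathbb N$ and $\gamma,\delta\in(0,1/4]$, which are chosen at the end.

**Step 1: choosing $L$ levels.** Let $\delta_l=\delta^{4^{l-1}}$, and draw $u_l$ uniformly from $[\delta_l,2\delta_l]$, independently for $l\in[L]$. For $l<l'$ we have $u_{l'}\le2\delta_l^4<\delta_l$. By (11), the mean of $\xi(u_l,u_{l'})$ is at most $\gamma^{-3}\delta\sqrt{2w/p}$. We can therefore fix $u_1>\dots>u_L$ such that

$$\xi(u_l,u_{l'})\le\xi_0:=L^2\gamma^{-3}\delta\sqrt{2w/p}\qquad\text{for all }l<l'. \tag{13}$$

From now on a superscript $l$ stands for $(j,u_l)$. Summing (9) over the levels gives

$$\sum_l\overline{\mathbb E}\big[\mathbf 1\{j\notin A\}(1-h(m_W^l))\big]\le\beta:=L\eta/\delta_L. \tag{14}$$

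**Step 2: constructing the rule.** Let $\rho_j$ be the first $t\le W$ at which some $m_t^l$ is unbalanced, and let $\rho_j=\infty$ if there is none.

For each $l$, the process $h(m_t^l)$ is a supermartingale. By optional stopping, the expectation of $h(m_W^l)$ over the event that level $l$ ever becomes unbalanced is at most $h(\gamma)$. Write $1=h(m_W^l)+(1-h(m_W^l))$ on the part of this event where $j\notin A$, and use (14). Since $\mathbb E|A|\le pW$, we obtain

$$\overline{\Pr}(\rho_j\le W)\le pW/N+Lh(\gamma)+\beta. \tag{15}$$

Call a slot $t\le W$ an *exposure* of $j$ if $t\le\rho_j$ and $\theta_t^l>1-\gamma^2$ for some $l$. This is determined by $(Y^{t-1},V^j_{u_L})$, and hence before $R_t$ is drawn.

We claim that if user $K$ receives an exposure $t$, then $\rho_j=t$. At the level in question, $\theta>1-\gamma^2$ gives $\nu<\gamma^2\Delta^2$. By symmetry assume $q(0)<q(1)$, so that $\Delta^2\le q(1)(1-q(0))$. Bounding each of the two terms of $\nu$ gives

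$$q(0)<\gamma^2q(1),\qquad 1-q(1)<\gamma^2(1-q(0)).$$

Either value of $X_t$ therefore multiplies the odds of $S_j$ by a factor outside $[\gamma^2,\gamma^{-2}]$. Balanced odds lie in $(\gamma,1/\gamma)$, so $m_t^l$ is unbalanced, as claimed.

Define a rule as follows. Choose $j$ uniformly, and privately simulate the source, the labels and the code. At each exposure of $j$, send one copy and use its reception set as $R_t$. In all other slots, draw $R_t$ privately. The simulation then has the true distribution. When it ends, stop if $\rho_j=\infty$. Otherwise continue, if necessary, until user $K$ has been reached.

By the claim, $\tau\le G_K$, with equality exactly when $\rho_j\le W$. Thus (3) and (15) give

$$\mathbb E\tau\le W/N+(Lh(\gamma)+\beta)/p. \tag{16}$$

Fix $T\ni K$. Let $\mathcal U_j$ be the event that $\rho_j=\infty$ and no user in $T$ receives an exposure of $j$. Then

$$\Pr(G_T>\tau)=\overline{\Pr}(\mathcal U_j). \tag{17}$$

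**Step 3: the other slots depend little on $S_j$ after averaging over levels.** Let $\mathcal E_j$ be the event that $\rho_j=\infty$ and $m_W^l\in[\frac14,\frac34]$ for all $l$. If $\rho_j=\infty$ then $j\notin A$. Since $1-h(\frac14)>\frac16$, (14) gives

$$\overline{\Pr}(\rho_j=\infty,\ \mathcal E_j^c)\le6\beta. \tag{18}$$

We have $\mathbf 1_{\mathcal E_j}\le6\,m_W^l(1-m_W^l)$. Moreover, $m_t^l(1-m_t^l)$ is a supermartingale, and $\theta_t^l$ is determined by $(Y^{t-1},V^j_{u_l})$. Hence (10) gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E_j}\sum_t\theta_t^l\Big]\le6/p. \tag{19}$$

This bound does not depend on $\gamma$, which matters for the order in which the parameters are chosen. Define

$$\Psi_j=\sum_{t\text{ not an exposure of }j}\Big(\frac1L\sum_l\Delta_t^l\Big)^2,$$

and expand the square. By (19) and $\Delta^2\le\theta$, the diagonal terms contribute at most $6/(pL)$ to $\overline{\mathbb E}[\mathbf 1_{\mathcal E_j}\Psi_j]$.

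For a cross term take $l<l'$. On $\mathcal E_j$, a slot that is not an exposure has $\theta^{l'}\le1-\gamma^2$. The identity $\Delta^2(1-\theta)=2\nu\theta$ then gives

$$|\Delta_t^l\Delta_t^{l'}|\le\frac{\sqrt2}{\gamma}\sqrt{(\Delta_t^l)^2\nu_t^{l'}}\;\sqrt{\theta_t^{l'}} .$$

All posteriors are balanced on $\mathcal E_j$. Cauchy–Schwarz, (13) and (19) therefore yield

$$\overline{\mathbb E}[\mathbf 1_{\mathcal E_j}\Psi_j]\le\psi:=\frac6{pL}+\frac1\gamma\sqrt{\frac{12\,\xi_0}p}. \tag{20}$$

**Step 4: bounding the information.** Let $g_t$ be independent standard Gaussian variables, and put

$$\tilde X_t=\frac1L\sum_lM_t(u_l)+\sigma g_t .$$

Let $\tilde Y$ consist of the labels, $Y^W$, and the values $\tilde X_t$ in the slots received by $T$.

We first show that $\tilde Y$ nearly determines $Y_T^W$. By convexity and (8),

$$\sum_t\mathbb E(\tilde X_t-X_t)^2\le\big(\sigma^2w+\delta/(2p)\big)N .$$

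Rounding each $\tilde X_t$ to the nearer bit thus makes at most $(4\sigma^2w+2\delta/p)N$ errors on average. The error indicators together with $\tilde Y$ determine $Y_T^W$. From $h(x)\le2\sqrt x$ and Cauchy–Schwarz,

$$H(Y_T^W\mid\tilde Y)\le\kappa N,\qquad \kappa:=2\sqrt{w(4\sigma^2w+2\delta/p)}. \tag{21}$$

Next we bound $H(S\mid\tilde Y)$ from below. Apply the chain rule to the symbols with labels above $u_1$, and add conditioning:

$$H(S\mid\tilde Y)\ge\sum_j\mathbb E\Big[\mathbf 1\{\lambda_j>u_1\}\;h\big(\Pr(S_j=1\mid\tilde Y,V_{u_L}^j)\big)\Big]. \tag{22}$$

Condition on $(Y^W,V_{u_L}^j)$ and on a value $\lambda_j>u_1$. This fixes $\mathcal E_j$, $\mathcal U_j$, $\Psi_j$ and all the numbers $q_t^l(b)$. The bit $S_j$ now has prior $m_W^L$, and it is observed through

$$\tilde X_t=\frac1L\sum_lq_t^l(S_j)+\sigma g_t .$$

On $\mathcal U_j$ no observed slot is an exposure, so the two mean vectors are at squared distance at most $\Psi_j$. This Gaussian channel conveys at most $\frac12\log_2(1+\Psi_j/(4\sigma^2))\le\Psi_j/\sigma^2$ bits. Consequently,

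$$\frac1NH(S\mid\tilde Y)\overset{(a)}{\ge}\overline{\mathbb E}\Big[\mathbf 1_{\mathcal E_j\cap\mathcal U_j}\Big(h(m_W^L)-\frac{\Psi_j}{\sigma^2}\Big)\Big]-2\delta\overset{(b)}{\ge}\Pr(G_T>\tau)-7\beta-\frac\psi{\sigma^2}-2\delta,$$

where

- (a) follows from (22), since $\lambda_j$ is independent of $(Y^W,V^j_{u_L})$ and $u_1\le2\delta$,
- (b) follows from (14), (17), (18) and (20).

Since $H(S\mid Y_T^W)\ge H(S\mid\tilde Y)-H(Y_T^W\mid\tilde Y)$, (21) now gives

$$\frac1NI(S;Y_T^W)\le\Pr(G_T\le\tau)+\kappa+\frac\psi{\sigma^2}+2\delta+7\beta. \tag{23}$$

We choose the parameters in the following order.

1. Choose $\sigma$ so that $\sigma w$ is small.
2. Choose $L$ so that $1/(pL\sigma^2)$ is small.
3. Choose $\gamma$ so that $Lh(\gamma)/p$ is small.
4. Choose $\delta$ so that the terms involving $\delta$ and $\xi_0$ are small.
5. Choose $\eta$ so that $\beta/p$ is small.

The errors in (16) and (23) can thus be made smaller than $\zeta$, with $\eta$ depending only on $p$, $w$ and $\zeta$. ∎

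### D. Minmax Latency Optimality

**Theorem 2.** Suppose user $K$ is a bottleneck, meaning $w_K=w^+$. If $w^+$ is achievable, then some rule $\tau\le G_K$ satisfies

$$\mathbb E\tau\le w^+,\qquad \Pr(G_{iK}\le\tau)\ge1-d_i\quad\text{for all }i<K. \tag{24}$$

This condition is also sufficient in each of the following cases:

1. $w^+p_i\ge1$ for all $i<K$;
2. $d_1=\dots=d_{K-1}$, $p_K\le p_1$, and the distribution of $R$ is invariant under permutations of users $1,\dots,K-1$.

By Lemma 1, condition (24) is a finite linear program.

*Proof.* If $w^+$ is achievable, Theorem 1 gives (24) up to an arbitrarily small error. Compactness in Lemma 1 removes the error.

For sufficiency, note that $w^+\le1/p_K$. Mixing $\tau$ with the rule $G_K$ makes $\mathbb E\tau=w^+$ and preserves (24). Take $\Phi=\{\tau=G_K\}$ in Lemma 2. Then

$$\Pr(K\in D)=w^+p_K=1-d_K,\qquad \Pr(i\in D)=\Pr(G_{iK}\le\tau).$$

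It remains to ensure (6) for $i<K$. In the first case this is automatic.

In the second case, symmetrize the rule over users $1,\dots,K-1$. Suppose the common value of $\Pr(i\in D)$ exceeds $w^+p_1$. Consider the rule that equals $G_K$ with probability $w^+p_K$ and is zero otherwise. It has mean $w^+$, and it gives $\Pr(i\in D)=w^+p_K\le w^+p_1$. A mixture of the two rules therefore gives $\Pr(i\in D)=w^+p_1\ge1-d_1$. ∎

**Corollary 1.** Let $d_1=\dots=d_{K-1}=0$ and $w_K=w^+$. Then $w^+$ is achievable if and only if

$$d_K\le\Pr\Big(G_K>\max_{i<K}G_i\Big)=\sum_{T\subseteq[K-1]}(-1)^{|T|}\frac{p_K}{p_{T\cup\{K\}}}.$$

*Proof.* The first case of Theorem 2 applies. The shortest rule meeting the demands in (24) is $G_K\wedge\max_{i<K}G_i$. By (3) its mean is $\Pr(G_K\le\max_{i<K}G_i)/p_K$, and we compare this with $w^+=(1-d_K)/p_K$. The sum follows by inclusion–exclusion from $\Pr(G_K\le G_T)=p_K/p_{T\cup\{K\}}$. ∎

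## IV. Source-broadcast to Three Users

We now take $K=3$ and number the users so that $p_1\ge p_2\ge p_3$. Put $\alpha_i=p_i/p_{i3}\le1$ for $i=1,2$, put $c=1/p_{123}$, and define

$$B(s)=\alpha_1(s\wedge w_1)+\alpha_2(s\wedge w_2)-s-c .$$

Inequality (2) says that $B(w_3)\le0$.

**Theorem 3.** For any distribution of $R$ with $p_1\ge p_2\ge p_3>0$ and any $d_1,d_2,d_3\in[0,1)$, the point-to-point latencies $(w_1,w_2,w_3)$ are achievable if and only if (2) holds. If $w_3=w^+$, then (2) is also necessary and sufficient for the minmax latency to equal $w^+$.

### A. Outer Bound

Suppose $(w_1,w_2,w_3)$ is achievable, and let $W=\lfloor w_3N\rfloor$. User $i\in\{1,2\}$ has at least $p_iw_iN-o(N)$ bits of information at its deadline, and it gains at most $p_i$ bits per slot. Hence

$$\frac1NI(S;Y_{i3}^W)\ge p_i(w_i\wedge w_3)-o(1).$$

The same bound holds if $w_3=w^+$ and we assume only that $w^+$ is achievable.

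In both cases user 3 satisfies the hypothesis of Theorem 1 for every $\eta>0$ once $N$ is large. By Theorem 1, Lemma 1 and (3), there is a rule $\tau\le G_3$ with

$$\mathbb E\tau\le w_3,\qquad \mathbb E[\tau\wedge G_i]\ge\alpha_i(w_i\wedge w_3),\quad i=1,2 .$$

On every sample path,

$$(\tau\wedge G_1)+(\tau\wedge G_2)\le\tau+(\tau\wedge G_1\wedge G_2)\le\tau+G_{123}.$$

Taking expectations gives (2).

### B. Coding Scheme

Assume (2). Let $w^-=\min_iw_i$, and let $w^\circ$ be the largest $w\le1/p_1$ with $(\alpha_1+\alpha_2-1)w\le c$. All counts below hold with probability tending to one, and Remark 1 absorbs the small delays.

#### 1) Phase I

We find a rule and an event $\Phi$ such that

$$\mathbb E\tau=w^\circ,\qquad\Pr(i\in D)=w^\circ p_i,\quad i=1,2,3. \tag{25}$$

**Case I: $\alpha_2w^\circ\ge c$.** This case applies whenever $w^\circ<1/p_1$, because then $\alpha_2w^\circ-c=(1-\alpha_1)w^\circ$. Set

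$$x_\emptyset=c,\qquad x_1=\alpha_2w^\circ-c,\qquad x_2=\alpha_1w^\circ-c,\qquad x_{12}=c-(\alpha_1+\alpha_2-1)w^\circ .$$

These numbers sum to $w^\circ$, and (5) gives

$$y_\emptyset=0,\qquad y_1=1-p_2w^\circ,\qquad y_2=1-p_1w^\circ,\qquad y_{12}=(p_1+p_2-p_3)w^\circ-1. \tag{26}$$

Only the signs of $x_2$ and $y_{12}$ need checking.

- If $w^\circ=1/p_1$, then $x_2=1/p_{13}-c\ge0$ and $y_{12}=(p_2-p_3)w^\circ\ge0$.
- If $w^\circ<1/p_1$, then $x_2=(1-\alpha_2)w^\circ\ge0$. Also $x_{12}=0$, so (4) gives $y_{12}\ge0$.

Lemma 1 supplies a rule, and we take $\Phi=\{\tau=G_3\}$. By (3), the three probabilities in (25) are $p_{13}(x_\emptyset+x_2)$, $p_{23}(x_\emptyset+x_1)$ and $p_3w^\circ$, as required.

**Case II: $\alpha_2w^\circ<c$.** Here $w^\circ=1/p_1$, and we take $\tau=G_1$. For $i\in\{2,3\}$,

$$\Pr(G_i\le\tau)=\frac{p_i}{p_{1i}}\le p_iw^\circ\le p_2w^\circ<p_{23}c=\Pr(G_{23}\le\tau).$$

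The two ends differ by the probability that user $i$ is the only user not reached. Including a suitable random part of that event in $\Phi$ gives (25) for user $i$, without affecting the other users.

In either case, we apply Lemma 2 to a fraction $(w^\circ\wedge w^-)/w^\circ$ of the source. After $(w^\circ\wedge w^-)N+o(N)$ slots, user $i$ has $p_i(w^\circ\wedge w^-)N+o(N)$ symbols. If $w^-\le w^\circ$, one user is now satisfied and we go to Phase III.

#### 2) Phase II

Suppose $w^->w^\circ$. Then $w^\circ<1/p_1$, so Phase I used Case I, and $B(w^\circ)=0<B(w^-)$. The function $B$ is concave and $B(w_3)\le0$. Hence there is an $s_0\in(w^-,w_3]$ with

$$B(s_0)=0,\qquad B(s)\ge0\ \text{ for } s\in[w^\circ,s_0].$$

As in the chaining algorithm of [2], we serve users 1 and 2 instantly while user 3 collects equations. We add random combinations so that almost none of these equations is wasted.

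Let $Q_1$ be the queue of symbols delivered only to user 2, and $Q_2$ the queue of those delivered only to user 1. By (26), $|Q_i|=(1-p_iw^\circ)N+o(N)$. Queue $Q_i$ closes at time $(w_i\wedge s_0)N$, or earlier if it empties. Starting from an empty pool, we proceed as follows until time $s_0N$.

- In each slot, send the sum of the heads of the open queues and a fresh uniformly random combination of the pool.
- Remove the head of $Q_i$ when user $i$ receives a slot, or when $Q_i$ closes.
- Put a removed symbol in the pool if user 3 received some slot in which it was a head.

Afterwards, send $\zeta N$ further random combinations of the pool alone, where $\zeta>0$ is small.

While $Q_i$ is open, user $i$ knows the other head and the entire pool, so every reception gives it a new symbol. Since $p_iw_i\le1$, the queue can empty at most $o(N)$ slots before its closing time. Users 1 and 2 therefore remain on schedule.

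The heads of $Q_i$ leave at rate $p_i$, and by (3) each joins the pool with probability $p_3/p_{i3}$. By the law of large numbers, uniformly for $s\in[w^\circ,s_0]$, the size of the pool at time $sN$ is

$$p_3N\sum_{i=1}^2\alpha_i\big((s\wedge w_i)-w^\circ\big)+o(N)=p_3\big(s-w^\circ+B(s)\big)N+o(N). \tag{27}$$

Since $B(s)\ge0=B(s_0)$, at most $p_3(s_0-s)N+o(N)$ symbols join the pool at or after time $sN$. After that time, user 3 receives $p_3(s_0-s+\zeta)N+o(N)$ slots.

Every equation that user 3 receives in this phase involves only symbols of the final pool. Condition on Phase I and on the channel states, which fix the evolution of the pool. Consider a nonzero binary vector indexed by the final pool, and suppose the earliest symbol in its support joined at time $sN$. Each later equation annihilates this vector with probability $1/2$, independently, because its coefficient on that symbol is fresh and uniform.

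There are at most $2^{p_3(s_0-s)N+o(N)}$ such vectors for each of the $O(N)$ possible joining times. The system therefore has a nontrivial kernel with probability at most $2^{-p_3\zeta N+o(N)}$.

Thus user 3 decodes the pool. By (27) it holds $p_3s_0N+o(N)$ symbols at time $(s_0+\zeta)N$. Since $w^-<s_0\le w_3$, one of users 1 and 2 has already been satisfied.

#### 3) Phase III

At most two users remain, and all terminals know which symbols have been delivered to each. We finish with the two-user method of [1, Sec. III].

If some symbol is missing at every remaining user, we send it uncoded. Otherwise each of the two users lacks a symbol that the other has, and we send the sum of these symbols. Each reception gives a new symbol, so user $i$ finishes by time $(w_i+\zeta)N+o(N)$. By Remark 1, $(w_1,w_2,w_3)$ is achievable, and hence so is $w^+$. This proves Theorem 3. ∎

### C. Channels That Support Every Demand

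**Corollary 2.** With $p_1\ge p_2\ge p_3$, all three users can be point-to-point optimal for every choice of distortions if and only if

$$\frac{p_1}{p_{13}}+\frac{p_2}{p_{23}}\le1+\frac{p_1}{p_{123}}.$$

*Proof.* We have $B(w_3)\le(\alpha_1+\alpha_2-1)(w_1\wedge w_3)-c$ and $w_1\le1/p_1$, which gives sufficiency. For necessity, take $w_1=w_2=w_3=1/p_1$. ∎

As an example, take independent erasures with rates $(0.5,\,0.5,\,0.9)$, and let $d_1=d_2=0$. Then

$$B(w_3)=\tfrac{20}{11}(w_3\wedge2)-w_3-\tfrac{40}{31}.$$

Simultaneous optimality fails exactly when $\frac{440}{279}<w_3<\frac{800}{341}$, or approximately $0.765<d_3<0.842$. It is possible both when the weak user asks for less and when it asks for more. At $d_3=0.8$, each user alone needs latency 2, and so does each pair of users by [1]. The minmax latency of the three together is strictly greater than 2.

## V. Conclusion

For a binary source and a memoryless erasure broadcast channel with universal feedback, inequality (2) decides whether three users can each perform as if they were alone. The obstruction applies to any number of users and to nonlinear codes: once one user is optimal, the information of every group containing it is bounded by that of a repetition scheme.

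We have not determined the minmax latency when it exceeds $w^+$. For three users, we have not decided whether $w^+$ is achievable when (2) fails and the weakest user is not a bottleneck. For four or more users, our exact results concern only the minmax latency, in the two cases of Theorem 2.

## References

[1] L. Tan, K. Mahdaviani and A. Khisti, "Two-terminal erasure source-broadcast with feedback," arXiv:2105.00332, 2021.

[2] L. Tan, K. Mahdaviani and A. Khisti, "Three-terminal erasure source-broadcast with feedback," arXiv:2105.00353, 2021.

[3] M. Gatzianas, L. Georgiadis and L. Tassiulas, "Multiuser broadcast erasure channel with feedback: Capacity and algorithms," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] C.-C. Wang, "On the capacity of 1-to-K broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] L. Tan, Y. Li, A. Khisti and E. Soljanin, "Successive segmentation-based coding for broadcasting over erasure channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

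[6] J. K. Sundararajan, D. Shah and M. Médard, "Feedback-based online network coding," arXiv:0904.1730, 2009.

[7] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[8] Z. Reznic, M. Feder and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[9] K. Khezeli and J. Chen, "A source-channel separation theorem with application to the source broadcast problem," *IEEE Trans. Inf. Theory*, vol. 62, 2016.
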